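\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,tikz}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title[Asymmetries of a copula and of its survival copula]{The relation between asymmetries of a copula and of its survival copula in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the supremum norm, a bivariate copula is exactly as non-exchangeable as its survival copula. We ask how non-exchangeable the survival copula of a $d$-copula can be if the copula itself has non-exchangeability at most $\varepsilon$. We give an explicit answer, correct up to a factor polynomial in $d$, for all $d\ge3$ and $0<\varepsilon\le1$. The same formula describes the modulus of continuity of the passage to the survival copula. We deduce the limit, as $d\to\infty$, of the joint range of the $d$-th roots of the radial asymmetry and the two non-exchangeabilities. We also show that the transition from no control to control of the survival copula takes place when $\log(1/\varepsilon)$ is of order $\sqrt d$.
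\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A $d$-copula $C$ is the distribution function of a random vector $U$ whose $d$ components are uniform on $\II=[0,1]$. Each symmetry of the cube $\II^d$ acts on copulas. Permutations of the coordinates lead to the notion of \emph{exchangeability}. The map $U\mapsto \mathbf 1-U$ turns $C$ into its \emph{survival copula} $\widehat C$ and leads to the notion of \emph{radial symmetry}. The failure of these two symmetries, measured in the supremum norm, is the non-exchangeability $\mu_T(C)$ and the radial asymmetry $\mu_R(C)$, see Section~\ref{sec:prelim}.

The largest bivariate non-exchangeability, $\frac13$, was found by Klement and Mesiar \cite{KM} and by Nelsen \cite{Ne}. Harder and Stadtm\"uller \cite{HS} showed that the maximum in dimension $d$ is $\frac{d-1}{d+1}$. The study of how different asymmetries restrict each other was opened by Kokol Bukov\v sek, Ko\v sir, Moj\v skerc and Omladi\v c \cite{KKMO}. They proved that for $d=2$ the pairs $(\mu_R(C),\mu_T(C))$ fill a non-convex hexagon.

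A third quantity, $\mu_T(\widehat C)$, is hidden in that result, because bivariate copulas satisfy
\begin{equation}\label{eq:biv}
\mu_T(\widehat C)=\mu_T(C).
\end{equation}
This identity is used in \cite{KKMO}, and it is one of the axioms for a measure of non-exchangeability in \cite{DKSU}. It holds because $C\mapsto\widehat C$ is an isometry when $d=2$. For general $d$, inclusion--exclusion gives only $\|\widehat C-\widehat D\|\le2^d\|C-D\|$, a bound also familiar from discrepancy theory \cite{KN}. The difference has a practical meaning. If $C$ couples $d$ lifetimes, then $C$ describes the last failure and $\widehat C$ the first one.

Our aim is to find what replaces \eqref{eq:biv}. We construct an explicit homeomorphism $\varphi$ of $\II$ such that, uniformly in $d\ge3$ and $0<\varepsilon\le1$,
\[
\sup\{\mu_T(\widehat C):\mu_T(C)\le\varepsilon\}=d^{O(1)}\,\varphi(\varepsilon^{1/d})^d .
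\]
The same formula holds for the largest value of $\|\widehat C-\widehat D\|$ subject to $\|C-D\|\le\varepsilon$. From it we obtain the exact limit region of the triples $(\mu_R(C),\mu_T(C),\mu_T(\widehat C))$ on the scale of $d$-th roots. We also prove that any bound $\mu_T(C)\le e^{-o(\sqrt d)}$ is compatible with $\mu_T(\widehat C)\to1$, and that the order $\sqrt d$ is best possible.

The closest earlier results come from outside copula theory. Linial and Nisan \cite{LN} asked how well the probability of a union of $d$ events is determined by the exact probabilities of intersections of at most $k$ of them, and found a transition at $k$ of order $\sqrt d$. See also \cite{KLS}. In our problem all intersections are known, but only approximately. The dual problem, approximation of the Boolean function OR by polynomials with small coefficients, is considered in \cite{CDL}. These works point to the scale $\sqrt d$ for two unrelated distributions, with exponents known up to constant or logarithmic factors. To our knowledge the exact rate $\varphi$ is new, as are the results on exchangeability.

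The main step is to show that the matrix of normalized binomial moments commutes with a tridiagonal matrix. This device goes back to Slepian and Pollak \cite{SP}. It was applied to the Hilbert matrix by Gr\"unbaum \cite{Gr} and to the Pascal matrix by Casper and Zurri\'an \cite{CZ}. The eigenvectors then satisfy a recurrence with slowly varying coefficients, of the kind studied in \cite{KVA}. We prove the uniform estimates that we need directly.

After the definitions in Section~\ref{sec:prelim}, we state the theorems and two first lemmas in Section~\ref{sec:main}. The eigenvectors are analysed in Section~\ref{sec:eigen}. Upper bounds are proved in Section~\ref{sec:bounds}, and copulas that match them are built in Section~\ref{sec:real}. Section~\ref{sec:concl} contains final comments.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge3$. We write $\CC_d$ for the convex set of all $d$-copulas, $\|\cdot\|$ for the supremum norm on $\II^d$, and $\Pi$ for the independence copula. Let $U$ have distribution function $C\in\CC_d$. The \emph{$C$-volume} of a box $R=\prod_i(a_i,b_i]\subseteq\II^d$ is $V_C(R)=P(U\in R)$. The survival copula is
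\[
\widehat C(u)=V_C\Big(\prod_{i=1}^d(1-u_i,1]\Big).
\]
For $\pi\in S_d$ put $C^\pi(u)=C(u_{\pi(1)},\dots,u_{\pi(d)})$. The maps $C\mapsto\widehat C$ and $C\mapsto C^\pi$ are affine and commute. The first is an involution and the second is an isometry.

\begin{definition}
The \emph{non-exchangeability} and the \emph{radial asymmetry} of $C\in\CC_d$ are
\[
\mu_T(C)=\max_{\pi\in S_d}\|C-C^\pi\|,\qquad \mu_R(C)=\|C-\widehat C\|.
\]
\end{definition}

The triangle inequality gives $|\mu_T(C)-\mu_T(D)|\le2\|C-D\|$. In particular,
\begin{equation}\label{eq:tri}
|\mu_T(\widehat C)-\mu_T(C)|\le2\mu_R(C).
\end{equation}

\begin{definition}
For $\varepsilon\in\II$ let
\begin{align*}
\omega_d(\varepsilon)&=\sup\{\mu_T(\widehat C):C\in\CC_d,\ \mu_T(C)\le\varepsilon\},\\
\overline\omega_d(\varepsilon)&=\sup\{\|\widehat C-\widehat D\|:C,D\in\CC_d,\ \|C-D\|\le\varepsilon\}.
\end{align*}
\end{definition}

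Taking $D=C^\pi$ shows that $\omega_d\le\overline\omega_d\le1$.

All constants implied by $O(\cdot)$ are absolute. For positive quantities we write $P\approx Q$ if $\log(P/Q)=O(\log d)$. We put $N=d+1$ and index vectors in $\RR^N$ by $0,1,\dots,d$.

\section{The main result}\label{sec:main}

Let $f(x)=x(1-x)^2$. This function increases from $0$ to $\frac4{27}$ on $[0,\frac13]$, decreases to $0$ on $[\frac13,1]$, and increases on $[1,\infty)$. Let $G(s)=2\arcosh\sqrt s$ for $s\ge1$ and $G(s)=0$ for $0\le s\le1$. For $t\in[0,\frac4{27}]$ define
\[
X(t)=\int_1^\infty G\Big(\frac t{f(x)}\Big)dx,\qquad
Y(t)=\int_0^{1/3}G\Big(\frac t{f(x)}\Big)dx .
\]
Put $a_*=e^{-X(1/8)}$, which is about $0.362$. Define $\varphi\colon\II\to\II$ by
\[
\varphi(a)=2a\quad\text{for }0\le a\le a_*,\qquad
\varphi\big(e^{-X(t)}\big)=e^{-Y(t)}\quad\text{for }0\le t\le\tfrac18 .
\]
Lemmas~\ref{le:XY} and~\ref{le:log2} will show that the two formulas agree at $a_*$, that $\varphi$ is an increasing homeomorphism, and that $\varphi(a)>a$ for $0<a<1$.

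\begin{theorem}\label{th:main}
There is an absolute constant $K$ such that for all $d\ge3$ and $0<\varepsilon\le1$,
\[
d^{-K}\varphi(\varepsilon^{1/d})^d\le\omega_d(\varepsilon)\le\overline\omega_d(\varepsilon)\le d^{K}\varphi(\varepsilon^{1/d})^d .
\]
\end{theorem}

This leads to a high-dimensional counterpart of the hexagon of \cite{KKMO}.

\begin{theorem}\label{th:region}
As $d\to\infty$, the sets
\[
\Omega_d=\big\{\big(\mu_R(C)^{1/d},\,\mu_T(C)^{1/d},\,\mu_T(\widehat C)^{1/d}\big):C\in\CC_d\big\}
\]
converge in the Hausdorff distance to the set $\Omega$ of all $(r,a,b)\in\II^3$ such that
\[
b\le\varphi(a),\qquad a\le\varphi(b),\qquad\text{and}\qquad\big(a=b\ \text{ or }\ r\ge\max\{a,b\}\big).
\]
\end{theorem}

Figure~\ref{fig:lens} shows the projection of $\Omega$ to the $(a,b)$-plane.

\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=5]
\draw (0,0) rectangle (1,1);
\filldraw[fill=gray!25,thick] (0,0)--(0.362,0.724)--(0.418,0.811)--(0.480,0.871)--(0.552,0.919)--(0.637,0.955)--(0.737,0.980)--(0.857,0.995)--(1,1)--(0.995,0.857)--(0.980,0.737)--(0.955,0.637)--(0.919,0.552)--(0.871,0.480)--(0.811,0.418)--(0.724,0.362)--cycle;
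\draw[dashed] (0,0)--(1,1);
\fill (0.362,0.724) circle (0.01) node[left] {\scriptsize$(a_*,2a_*)$};
\node[below] at (0.5,0) {$\mu_T(C)^{1/d}$};
\node[left] at (0,0.5) {$\mu_T(\widehat C)^{1/d}$};
\end{tikzpicture}
\caption{The limit range of the two non-exchangeabilities. Bivariate copulas lie on the dashed line.}
\label{fig:lens}
\end{figure}

The polynomial factors in Theorem~\ref{th:main} hide the point where $\omega_d$ drops from $1$ to $0$. Our last theorem locates it.

\begin{theorem}\label{th:threshold}
Let $\varepsilon_d\in(0,1]$ and let $d\to\infty$.

\emph{(a)} If $\log(1/\varepsilon_d)/\sqrt d\to\infty$, then $\omega_d(\varepsilon_d)$ and $\overline\omega_d(\varepsilon_d)$ tend to $0$.

\emph{(b)} If $\log(1/\varepsilon_d)/\sqrt d\to0$, then $\omega_d(\varepsilon_d)$ and $\overline\omega_d(\varepsilon_d)$ tend to $1$.
\end{theorem}

We first record the properties of $X$ and $Y$.

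\begin{lemma}\label{le:XY}
\emph{(a)} The functions $X$ and $Y$ are continuous and strictly increasing. On $[0,\frac17]$ they are Lipschitz functions of $\sqrt t$. As $t\to0$ we have $X(t)\sim\pi\sqrt t$ and $Y(t)\sim2t$.

\emph{(b)} We have $\int_{1/3}^1G(t/f(x))\,dx=X(t)+Y(t)$.

\emph{(c)} The function $X-Y$ is strictly increasing on $[0,\frac18]$ and strictly decreasing on $[\frac18,\frac4{27}]$.
\end{lemma}

\begin{proof}
For $s\in[0,\frac4{27}]$ let $x_1(s)\le x_2(s)\le x_3(s)$ be the roots of $f(x)=s$. Since $\int_{\psi_0}^{\pi/2}d\psi/\sin\psi=\arcosh(1/\sin\psi_0)$, we have
\[
G\Big(\frac t{f(x)}\Big)=2\int_0^{\pi/2}\mathbf 1\{f(x)<t\sin^2\psi\}\,\frac{d\psi}{\sin\psi}.
\]
Integration in $x$ gives
\[
X(t)=2\int_0^{\pi/2}\frac{x_3(t\sin^2\psi)-1}{\sin\psi}\,d\psi,\qquad
Y(t)=2\int_0^{\pi/2}\frac{x_1(t\sin^2\psi)}{\sin\psi}\,d\psi .
\]
The functions $x_3(p^2)-1=p+O(p^2)$ and $x_1(p^2)=p^2+O(p^4)$ are continuous and strictly increasing in $p\ge0$, and they are smooth for $p^2<\frac4{27}$. This proves (a). The integral in (b) is given by the same formula with $1-x_2$ in the numerator. Since $x_1+x_2+x_3=2$, we have $1-x_2=(x_3-1)+x_1$, and (b) follows.

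For (c), let $0<t<\frac4{27}$ and $x_i=x_i(t)$. Differentiating the definitions, we get
\[
\sqrt t\,X'(t)=\int_1^{x_3}\frac{dx}{\sqrt{t-f(x)}},\qquad
\sqrt t\,Y'(t)=\int_0^{x_1}\frac{dx}{\sqrt{t-f(x)}} .
\]
With $s=x-x_2$ and $e_i=x_i-x_2$, the differential under both integrals is
\[
\frac{ds}{|s|\sqrt{e_1+e_3-s-e_1e_3/s}} .
\]
Up to orientation, it is invariant under $s\mapsto e_1e_3/s$. We have $e_1e_3=f'(x_2)=(1-x_2)(1-3x_2)$. Hence this substitution takes the interval $[0,x_1]$ of values of $x$ onto $[x^*,x_3]$, where
\[
x^*=x_2-\frac{f'(x_2)}{x_2}=1+\frac{(1-x_2)(2x_2-1)}{x_2}.
\]
So $X'(t)-Y'(t)$ has the sign of $2x_2-1$. As $f(\frac12)=\frac18$, this is the sign of $\frac18-t$.
\end{proof}

The \emph{binomial moments} of a vector $\nu\in\RR^N$ are the numbers
\[
m_k(\nu)=\sum_{n=0}^d\nu_n\binom nk\Big/\binom dk,\qquad 0\le k\le d .
\]
The binomial theorem gives
\begin{equation}\label{eq:gen}
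\sum_{n=0}^d\nu_nz^n=\sum_{k=0}^d\binom dk m_k(\nu)(z-1)^k,
\qquad\text{hence}\qquad
\nu_0=\sum_{k=0}^d(-1)^k\binom dk m_k(\nu).
\end{equation}
Listed in reverse order, the moments are given by a symmetric matrix:
\[
m_{d-j}(\nu)=(B\nu)_j,\qquad B_{jn}=\frac{j!\,n!}{d!\,(j+n-d)!}\qquad(0\le j,n\le d).
\]
Here and below, $1/s!=0$ for negative integers $s$.

\begin{lemma}\label{le:reduction}
Let $C,D\in\CC_d$ and let $R$ be a box. There is $\nu\in\RR^N$ with
\[
\nu_0=V_C(R)-V_D(R),\qquad\|\nu\|_1\le2,\qquad\|B\nu\|_\infty\le\|C-D\|.
\]
\end{lemma}

\begin{proof}
Let $R=\prod_i(a_i,b_i]$. Consider the event that $U_i\le b_i$ for all $i$ and $U_i\le a_i$ for exactly $n$ indices $i$. Let $\nu_n$ be its probability under $C$ minus its probability under $D$. The first two claims are clear. For $S\subseteq\{1,\dots,d\}$ let $u^S$ be the point with coordinates $a_i$ for $i\in S$ and $b_i$ for $i\notin S$. Counting subsets gives
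\[
\sum_n\nu_n\binom nk=\sum_{|S|=k}\big(C(u^S)-D(u^S)\big),
\]
so $|m_k(\nu)|\le\|C-D\|$ for every $k$.
\end{proof}

\section{The eigenvectors}\label{sec:eigen}

For $-1\le n\le d$ put
\[
A_n=(n+1)(d-n)^2=N^3f\Big(\frac{n+1}N\Big),
\]
so that $A_{-1}=A_d=0$. Define a symmetric tridiagonal matrix $J$ by
\[
(Jv)_n=A_n(v_n-v_{n+1})+A_{n-1}(v_n-v_{n-1})+(d-n)v_n,\qquad0\le n\le d .
\]
Since $\langle Jv,v\rangle=\sum_nA_n(v_n-v_{n+1})^2+\sum_n(d-n)v_n^2$, its eigenvalues lie in $[0,\frac{16}{27}N^3+d]$.

\begin{lemma}\label{le:commute}
The matrices $J$ and $B$ commute. Every eigenvector $v$ of $J$ satisfies $v_0v_d\ne0$ and $Bv=\sigma v$, where $\sigma=v_d/v_0$.
\end{lemma}

\begin{proof}
Fix $n,j$ and put $a=d-n$, $b=d-j$ and $s=n+j-d=n-b$. If $s\ge0$, then
\begin{align*}
A_n(B_{nj}-B_{n+1,j})&=-\frac{(n+1)a^2b}{s+1}B_{nj}=-\Big(a^2b+\frac{a^2b^2}{s+1}\Big)B_{nj},\\
A_{n-1}(B_{nj}-B_{n-1,j})&=(a+1)^2b\,B_{nj}.
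\end{align*}
Therefore
\[
(JB)_{nj}=\frac{n!\,j!}{d!}\Big(\frac{2ab+a+b}{s!}-\frac{a^2b^2}{(s+1)!}\Big).
\]
This also holds for $s=-1$, when $b=n+1$ and the only term is $-A_nB_{n+1,j}$. For $s\le-2$ both sides vanish. The right-hand side is symmetric in $n$ and $j$, so $JB=(JB)^T=BJ$.

The entries of $J$ next to the diagonal are nonzero. Thus an eigenvector for a given eigenvalue is determined by $v_0$, and also by $v_d$. It follows that $v_0v_d\neq0$ and that the eigenspaces are one-dimensional, so $Bv=\sigma v$ for some $\sigma$. Finally, $(Bv)_0=v_d$.
\end{proof}

Fix an orthonormal basis $\mathcal V$ of eigenvectors of $J$. For $v\in\mathcal V$ with $Jv=\theta v$, we denote its eigenvalue for $B$ by $\sigma_v$ and put
\[
t_v=\min\Big\{\frac{\theta}{4N^3},\frac4{27}\Big\}.
\]

We next write $Jv=\theta v$ as a first-order system. For $\theta\in[0,\frac{16}{27}N^3+d]$ let
\[
c_n=\tfrac14\big(\theta-d+n+\tfrac12\big),\qquad k_n=c_n(A_n-c_n).
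\]
Then $\theta-(d-n)=2(c_n+c_{n-1})$. So the $n$-th equation of $Jv=\theta v$ says that the following two expressions agree:
\begin{equation}\label{eq:y}
y_n:=\tfrac12A_n(v_n-v_{n+1})-c_nv_n=\tfrac12A_{n-1}(v_{n-1}-v_n)+c_{n-1}v_n .
\end{equation}
The column vectors $s_n=(v_n,y_n)$ therefore satisfy
\begin{equation}\label{eq:T}
s_{n+1}=T_ns_n,\qquad
T_n=\frac1{A_n}\begin{pmatrix}A_n-2c_n&-2\\2k_n&A_n-2c_n\end{pmatrix}\qquad(0\le n<d),
\end{equation}
with the boundary conditions
\begin{equation}\label{eq:bc}
y_0=c_{-1}v_0,\qquad y_d=-c_dv_d .
\end{equation}
We have $\det T_n=1$. In the coordinates $(\sqrt{|k_n|}\,v,\,y)$ the map $T_n$ is a rotation if $k_n>0$. If $k_n<0$, it is symmetric in these coordinates, with eigenvectors $(1,\pm1)$. Its eigenvalues then have absolute values $\Lambda_n$ and $\Lambda_n^{-1}$, where
\[
\Lambda_n=\frac{|A_n-2c_n|+2\sqrt{|k_n|}}{A_n}.
\]
Put $\Lambda_n=1$ if $k_n\ge0$. In all cases,
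\begin{equation}\label{eq:Lambda}
\log\Lambda_n=2\arsinh\sqrt{\dist(c_n/A_n,[0,1])}.
\end{equation}

\begin{proposition}\label{pr:eigen}
Every $v\in\mathcal V$ satisfies $|v_0|\approx e^{-dY(t_v)}$ and $|\sigma_v|\approx e^{-dX(t_v)}$.
\end{proposition}

\begin{proof}
Let $\theta$ be the eigenvalue of $v$ for $J$, and let $t=t_v$. We will use the estimate
\begin{equation}\label{eq:sum}
\sum_{n=0}^{d-1}\sqrt{d/A_n}=\sum_{n=0}^{d-1}\frac{\sqrt d}{\sqrt{n+1}\,(d-n)}=O(\log d).
\end{equation}

\textbf{Step I: products of the matrices $T_n$.} The quantity $k_n$ is a polynomial of degree four in $n$ with leading coefficient $\frac14$. So $|k_n|<1$ is possible only within distance $\sqrt2$ of one of its complex roots, that is, for $O(1)$ indices $n$. Call these indices exceptional. For each of them, $T_n$ changes lengths by a factor $\approx1$, and $\Lambda_n\approx1$.

Let $\kappa_n=\max\{1,\sqrt{|k_n|}\}$. This sequence is $O(d^3)$ and consists of $O(1)$ monotone pieces. Hence
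\begin{equation}\label{eq:BV}
\sum_n|\log(\kappa_{n+1}/\kappa_n)|=O(\log d).
\end{equation}
At step $n$ we measure vectors by the norm $(\kappa_n^2v^2+y^2)^{1/2}$. Unless $n$ is exceptional, both $T_n$ and $T_n^{-1}$ then have norm $\Lambda_n$. By \eqref{eq:BV}, all changes of norm together cost a factor $d^{O(1)}$. So for $l<m$ the Euclidean lengths satisfy
\begin{equation}\label{eq:up}
\Big|\log\frac{|s_m|}{|s_l|}\Big|\le\sum_{n=l}^{m-1}\log\Lambda_n+O(\log d).
\end{equation}

Now suppose that $c_n>A_n$ for all $l\le n<m$. Then each $-T_n$ has positive entries. It preserves the cone $\{vy\ge0\}$, and on this cone it multiplies $\sqrt{|k_n|}\,|v|+|y|$ by exactly $\Lambda_n$. The map $-T_n^{-1}$ has the same two properties on the cone $\{vy\le0\}$. Treating the exceptional indices and the changes of norm as before, we obtain
\begin{equation}\label{eq:cone}
|s_m|\approx|s_l|\prod_{n=l}^{m-1}\Lambda_n\ \text{ if }v_ly_l\ge0,\qquad
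|s_l|\approx|s_m|\prod_{n=l}^{m-1}\Lambda_n\ \text{ if }v_my_m\le0 .
\end{equation}

\textbf{Step II: the profile of $v$.} The derivative of $A_n-c_n$ with respect to $n$ is $N^2f'(\frac{n+1}N)-\frac14$. So on $\{0,\dots,d-1\}$ the sequence $A_n-c_n$ increases up to an index $n_0=N/3+O(1)$ and decreases afterwards. We claim that
\begin{equation}\label{eq:profile}
|s_m|\approx|v_0|\prod_{n=0}^{m-1}\Lambda_n\ \text{ for }m\le n_0,\qquad
|s_m|\approx|v_d|\prod_{n=m}^{d-1}\Lambda_n\ \text{ for }m\ge n_0 .
\end{equation}
By \eqref{eq:bc} we have $|s_0|\approx|v_0|$ and $|s_d|\approx|v_d|$.

If $\theta<d+1$, then $|c_n|\le d$. Hence $\sum_n\log\Lambda_n=O(\log d)$ by \eqref{eq:Lambda} and \eqref{eq:sum}, and the claim follows from \eqref{eq:up}.

If $\theta\ge d+1$, then $c_n>0$ for all $n\ge-1$, so $v_0y_0\ge0$ and $v_dy_d\le0$. The indices $n<n_0$ split into an initial interval on which $c_n>A_n$ and a remaining interval on which $\Lambda_n=1$; either may be empty. Apply \eqref{eq:cone} on the first and \eqref{eq:up} on the second. This proves the first part of \eqref{eq:profile}. The second part follows in the same way, starting from $s_d$.

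Since $\Lambda_n\ge1$, formula \eqref{eq:profile} shows that $|s_{n_0}|\approx\max_m|s_m|$. This maximum is $\approx1$, by \eqref{eq:y} and $\|v\|_2=1$. Thus
\begin{equation}\label{eq:ends}
|v_0|\approx\prod_{n=0}^{n_0-1}\Lambda_n^{-1},\qquad|v_d|\approx\prod_{n=n_0}^{d-1}\Lambda_n^{-1}.
\end{equation}

\textbf{Step III: passage to integrals.} For $s\ge0$ we have $G(s)=2\arsinh\sqrt{\dist(s,[0,1])}$. Also $|c_n-N^3t|\le d$. Since $\arsinh$ is $1$-Lipschitz, \eqref{eq:Lambda} gives
\[
\Big|\log\Lambda_n-G\Big(\frac t{f((n+1)/N)}\Big)\Big|\le2\sqrt{d/A_n}.
\]
These errors sum to $O(\log d)$ by \eqref{eq:sum}. The function $G(t/f(x))$ is monotone on $(0,\frac13]$ and on $[\frac13,1)$. It is $O(\log d)$ on $[\frac1N,1-\frac1N]$, and its integral over the rest of $\II$ is $O(N^{-1}\log d)$. Comparing sums with integrals and using Lemma~\ref{le:XY}(b), we turn \eqref{eq:ends} into
\[
|v_0|\approx e^{-dY(t)},\qquad|v_d|\approx e^{-d(X(t)+Y(t))}.
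\]
It remains to recall that $\sigma_v=v_d/v_0$.
\end{proof}

We also need the numbers $t_v$ to be sufficiently dense.

\begin{proposition}\label{pr:dense}
For every $t\in[0,\frac18]$ there is $v\in\mathcal V$ with $|\sqrt{t_v}-\sqrt t|=O(1/d)$. This vector satisfies $|v_0|\approx e^{-dY(t)}$ and $|\sigma_v|\approx e^{-dX(t)}$.
\end{proposition}

\begin{proof}
The second statement follows from the first by Proposition~\ref{pr:eigen} and Lemma~\ref{le:XY}(a). For the first, we may assume that $d$ is large and $t\ge N^{-2}$. Put $\theta=4N^3t$, and consider the window of indices $n$ with $\frac14\le\frac{n+1}N\le\frac25$. In this window,
\[
\tfrac9{64}N^3\le A_n\le N^3,\qquad\tfrac34N^3t\le c_n\le N^3t\le\tfrac18N^3 .
\]
So $k_n/(N^6t)$ lies between two positive absolute constants, and $\log k_n$ has total variation $O(1)$ over the window. Use the fixed coordinates $(v,\,y/(N^3\sqrt t))$. As in Step~I above, all products of consecutive matrices $T_n$ in the window, and their inverses, have norm $O(1)$.

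Take the two solutions of \eqref{eq:T} in the window that start from $(1,0)$ and $(0,1)$ in these coordinates. Both satisfy $(Jv)_n=\theta v_n$ at interior indices, and
\[
v_n=O(1),\qquad v_n-v_{n+1}=2(y_n+c_nv_n)/A_n=O(\sqrt t).
\]
Their two values $v_n$ form a row of a matrix with bounded inverse. So the sum of the squares of these values is bounded below by a positive constant.

Fix a smooth function $\chi\ne0$ with compact support in $(\frac14,\frac25)$, and let $\chi_n=\chi(n/N)$. For one of the two solutions, the vector $w$ with entries $w_n=\chi_nv_n$, extended by zero, satisfies $\|w\|_2^2\ge cN$ with an absolute $c>0$. Moreover,
\[
((J-\theta)w)_n=A_n(\chi_n-\chi_{n+1})v_{n+1}+A_{n-1}(\chi_n-\chi_{n-1})v_{n-1}.
\]
The coefficients of $v_{n+1}$ and $v_{n-1}$ are $O(N^2)$, and their sum is $O(N)$. The whole expression is therefore $O(N+N^2\sqrt t)=O(N^2\sqrt t)$. It follows that $\|(J-\theta)w\|_2=O(N^2\sqrt t)\|w\|_2$, so $J$ has an eigenvalue within $O(N^2\sqrt t)$ of $\theta$. The corresponding $v\in\mathcal V$ satisfies $|t_v-t|=O(\sqrt t/N)$, which gives the claim.
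\end{proof}

\begin{lemma}\label{le:log2}
We have $X(\frac18)-Y(\frac18)=\log2$.
\end{lemma}

\begin{proof}
By \eqref{eq:gen}, row $0$ of $B^{-1}$ has entries $\pm\binom dk$. Computing its squared length in the basis $\mathcal V$, we get
\[
\sum_{v\in\mathcal V}\frac{v_0^2}{\sigma_v^2}=\sum_{k=0}^d\binom dk^2\approx4^d .
\]
By Proposition~\ref{pr:eigen}, $\max_{v\in\mathcal V}(X-Y)(t_v)\to\log2$ as $d\to\infty$. By Lemma~\ref{le:XY}(c) and Proposition~\ref{pr:dense}, the same maximum tends to $(X-Y)(\frac18)$.
\end{proof}

\section{The bounds}\label{sec:bounds}

The upper bounds hold for the volumes of all boxes. In particular, they hold for the values of the survival copula.

\begin{proposition}\label{pr:upper}
There is an absolute constant $K$ with the following property. If $C,D\in\CC_d$ and $\|C-D\|\le\varepsilon\le1$, then every box $R$ satisfies
\[
|V_C(R)-V_D(R)|\le d^K\varphi(\varepsilon^{1/d})^d .
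\]
\end{proposition}

\begin{proof}
Let $\nu$ be given by Lemma~\ref{le:reduction}, and put $a=\varepsilon^{1/d}$. If $a\le a_*$, then \eqref{eq:gen} gives $|\nu_0|\le2^d\varepsilon=\varphi(a)^d$. Otherwise $a=e^{-X(t)}$ with $t\in[0,\frac18]$. Since $\sigma_v\langle\nu,v\rangle=\langle B\nu,v\rangle$, we have
\[
|\nu_0|\le\sum_{v\in\mathcal V}|v_0|\,|\langle\nu,v\rangle|\le\sum_{v\in\mathcal V}|v_0|\min\Big\{2,\frac{\sqrt N\varepsilon}{|\sigma_v|}\Big\}.
\]
We estimate the $N$ terms by Proposition~\ref{pr:eigen}.

\textbf{Case I.} If $t_v\ge t$, then $|v_0|\approx e^{-dY(t_v)}\le e^{-dY(t)}$.

\textbf{Case II.} If $t_v<t$, then Lemma~\ref{le:XY}(c) gives
\[
\frac{\varepsilon|v_0|}{|\sigma_v|}\approx\varepsilon\,e^{d(X-Y)(t_v)}\le\varepsilon\,e^{d(X-Y)(t)}=e^{-dY(t)}.
\]

Since $e^{-Y(t)}=\varphi(a)$, the proposition follows.
\end{proof}

The next bound has no polynomial factor. Its proof is the subharmonicity argument used for polynomials with bounded coefficients in \cite{BEK}.

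\begin{proposition}\label{pr:jensen}
If $C,D\in\CC_d$, $\|C-D\|\le\varepsilon$ and $2e^{-\pi d}\le\varepsilon\le1$, then every box $R$ satisfies
\[
|V_C(R)-V_D(R)|\le2\exp\Big(-\frac{\log^2(2/\varepsilon)}{2\pi d}\Big).
\]
\end{proposition}

\begin{proof}
Let $\nu$ be given by Lemma~\ref{le:reduction}. Put $P(z)=\frac12\sum_n\nu_nz^n$ and $L=\log(2/\varepsilon)\le\pi d$. On the unit circle $|P|\le1$. By \eqref{eq:gen} we also have $|P(e^{i\psi})|\le\frac\varepsilon2(1+|\psi|)^d\le e^{d|\psi|-L}$. As $\log|P|$ is subharmonic,
\[
\log\frac{|\nu_0|}2\le\frac1{2\pi}\int_{-L/d}^{L/d}(d|\psi|-L)\,d\psi=-\frac{L^2}{2\pi d}.\qedhere
\]
\end{proof}

These two propositions give one half of each of our theorems.

\begin{theorem}\label{th:bounds}
The upper bound in Theorem~\ref{th:main} holds, and so does Theorem~\ref{th:threshold}(a). If points of $\Omega_d$ converge along a sequence of dimensions tending to infinity, then their limit lies in $\Omega$.
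\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{pr:upper}. Theorem~\ref{th:threshold}(a) follows from Proposition~\ref{pr:jensen} and the monotonicity of $\overline\omega_d$.

Let $(r,a,b)$ be a limit as in the statement. Proposition~\ref{pr:upper} gives
\[
\mu_T(\widehat C)^{1/d}\le d^{K/d}\varphi\big(\mu_T(C)^{1/d}\big),
\]
so $b\le\varphi(a)$. Exchanging $C$ and $\widehat C$ gives $a\le\varphi(b)$. If $a\ne b$, then $|\mu_T(\widehat C)-\mu_T(C)|^{1/d}$ tends to $\max\{a,b\}$. So $r\ge\max\{a,b\}$ by \eqref{eq:tri}.
\end{proof}

\section{Realizations}\label{sec:real}

Our copulas are built from distributions of binary vectors. Let $\beta$ be a probability measure on $\{0,1\}^d$ with $\beta(\xi_i=1)=p\in(0,1)$ for every $i$. Draw $\xi$ from $\beta$. Given $\xi$, draw $U_1,\dots,U_d$ independently, with $U_i$ uniform on $[0,p]$ if $\xi_i=1$ and uniform on $(p,1]$ if $\xi_i=0$. The distribution function of $U$ is a copula $C_\beta$. It is exchangeable if $\beta$ is.

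For a signed measure $\gamma$ on $\{0,1\}^d$ put
\[
[\gamma]=\max_{S\subseteq\{1,\dots,d\}}|\gamma(\xi_i=1\text{ for all }i\in S)|.
\]
Let $g_1,\dots,g_d$ be functions on $\{0,1\}$. Writing $g_i(\xi_i)=g_i(0)+(g_i(1)-g_i(0))\xi_i$ and expanding the product, we see that
\begin{equation}\label{eq:product}
\Big|\int\prod_{i=1}^dg_i(\xi_i)\,d\gamma\Big|\le[\gamma]
\qquad\text{if }|g_i(0)|+|g_i(1)-g_i(0)|\le1\text{ for all }i .
\end{equation}
The functions $g_i(\xi_i)=P(U_i\le u_i\mid\xi_i)$ satisfy this condition, since $0\le g_i(0)\le g_i(1)\le1$. So two measures $\alpha,\beta$ with the same $p$ satisfy
\begin{equation}\label{eq:CaCb}
\|C_\alpha-C_\beta\|\le[\alpha-\beta].
\end{equation}

\begin{proposition}\label{pr:lower}
There is an absolute constant $K$ such that for all $d\ge3$ and $0<\varepsilon\le1$ there are $C,D\in\CC_d$, with $D$ exchangeable and radially symmetric, satisfying
\[
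\|C-D\|\le\tfrac\varepsilon2,\qquad\mu_T(C)\le\varepsilon,\qquad\mu_T(\widehat C)\ge d^{-K}\varphi(\varepsilon^{1/d})^d .
\]
\end{proposition}

\begin{proof}
Put $a=\varepsilon^{1/d}$, and choose $t\in[0,\frac18]$ with $e^{-X(t)}=\max\{a,a_*\}$. Let $v$ be given by Proposition~\ref{pr:dense}, and let $\lambda=\min\{1,\varepsilon/|\sigma_v|\}$. Then
\begin{equation}\label{eq:size}
\lambda|v_0|\approx a^de^{d(X(t)-Y(t))}=\varphi(a)^d ,
\end{equation}
where Lemma~\ref{le:log2} is used if $a<a_*$.

Define a signed measure by $\gamma(\xi)=v_n/\big(\binom dn\|v\|_1\big)$, where $n$ is the number of ones in $\xi$. For $|S|=k$ we have
\[
\gamma(\xi_i=1\text{ for all }i\in S)=\frac{m_k(v)}{\|v\|_1}=\frac{\sigma_vv_{d-k}}{\|v\|_1},
\]
so $[\gamma]\le|\sigma_v|$. The measure $\beta=|\gamma|$ is an exchangeable probability measure. Its parameter $p$ lies in $(0,1)$ because $v_0v_d\ne0$. Let $D_0=C_\beta$.

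Let $\tau\colon\II\to\{-1,1\}$ be equal to $-1$ on the lower halves of $[0,p]$ and $(p,1]$, and to $1$ on their upper halves. Multiply the joint law of $(\xi,U)$ by the nonnegative density
\[
1+\lambda\sgn(\gamma(\xi))\,\tau(U_1)\tau(U_2).
\]
Under the original law, given $\xi$, the variables $U_i$ are independent and each $\tau(U_i)$ has mean zero. So neither the total mass nor the law of any single $U_i$ changes. The new distribution function of $U$ is therefore a copula $C_0$, and
\[
C_0(u)-D_0(u)=\lambda\int\prod_{i=1}^dg_i(\xi_i)\,d\gamma .
\]
Here, with respect to the original law, $g_i(\xi_i)=P(U_i\le u_i\mid\xi_i)$ for $i\ge3$, and $g_i(\xi_i)=E(\tau(U_i)\mathbf 1\{U_i\le u_i\}\mid\xi_i)$ for $i=1,2$. In the latter case $|g_i|\le\frac12$ and $g_i(0)g_i(1)=0$. Thus \eqref{eq:product} applies and gives $\|C_0-D_0\|\le\lambda|\sigma_v|\le\varepsilon$.

Let $q=\frac{1+p}2$, and consider the two upper orthants
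\[
\{U_1>q,\ U_2>q,\ \min\nolimits_iU_i>p\},\qquad\{U_1>q,\ U_3>q,\ \min\nolimits_iU_i>p\}.
\]
They differ by a transposition of coordinates, so they have equal $D_0$-volumes. Passing to $C_0$ changes the first volume by $\lambda v_0/(4\|v\|_1)$ and leaves the second unchanged. Hence $\mu_T(\widehat C_0)\ge\lambda|v_0|/(4\sqrt N)$.

Finally, put $C=\frac12(C_0+\widehat D_0)$ and $D=\frac12(D_0+\widehat D_0)$. Then $D$ has both symmetries and $\|C-D\|\le\frac\varepsilon2$, so $\mu_T(C)\le\varepsilon$. Since $\mu_T(\widehat C)=\frac12\mu_T(\widehat C_0)$, the last inequality of the proposition follows from \eqref{eq:size}.
\end{proof}

To fill the region we mix with symmetric copulas, as is done for the hexagon in \cite{KKMO}.

\begin{proposition}\label{pr:fill}
Every point $(r,a,b)\in\Omega$ is the limit of a sequence of points $P_d\in\Omega_d$.
\end{proposition}

\begin{proof}
Let $E\in\CC_d$ be the equal mixture of the uniform distribution on $[0,\frac12]^d$ and the uniform distribution on the main diagonal of $[\frac12,1]^d$. It is exchangeable. Its bivariate margins do not depend on $d$ and are not radially symmetric, so $\mu_R(E)^{1/d}\to1$. The copula $F(u)=\min\{u_1,u_2\}u_3\cdots u_d$ is radially symmetric and has $\mu_T(F)\ge\frac14$.

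\textbf{Case I.} Suppose that $a=b$. Let $C$ be the convex combination of $E$, $F$ and $\Pi$ in which $E$ has weight $\frac12r^d$ and $F$ has weight $\frac12a^d$. Then
\[
\mu_R(C)=\tfrac12r^d\mu_R(E),\qquad\mu_T(C)=\mu_T(\widehat C)=\tfrac12a^d\mu_T(F),
\]
and the $d$-th roots converge to $(r,a,a)$.

\textbf{Case II.} Suppose that $a<b$. Then $a>0$, $r\ge b$ and $1<b/a\le\varphi(a)/a$. By continuity there is $a'\in[a,1)$ with $\varphi(a')/a'=b/a$. Put $b'=\varphi(a')>a'$. Let $C'$ and $D$ be the copulas of Proposition~\ref{pr:lower} for $\varepsilon=(a')^d$. That proposition, Proposition~\ref{pr:upper} and the strict monotonicity of $\varphi$ give
\[
\mu_T(C')^{1/d}\to a',\qquad\mu_T(\widehat{C'})^{1/d}\to b'.
\]
Since $D=\widehat D$, Proposition~\ref{pr:upper} also gives
\[
\mu_R(C')\le\|C'-D\|+\|\widehat{C'}-\widehat D\|\le d^{O(1)}(b')^d .
\]
Together with \eqref{eq:tri}, this shows that $\mu_R(C')^{1/d}\to b'$.

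Let $C$ be the convex combination of $C'$, $E$ and $\Pi$ in which $C'$ has weight $\frac12(a/a')^d=\frac12(b/b')^d$. We give $E$ the weight $\frac12r^d$ if $r>b$, and the weight $0$ if $r=b$. Only $C'$ contributes to the non-exchangeabilities, so $\mu_T(C)^{1/d}\to a$ and $\mu_T(\widehat C)^{1/d}\to b$. If $r=b$, then $\mu_R(C)^{1/d}\to b$ for the same reason. If $r>b$, the contribution of $E$ to $C-\widehat C$ is exponentially larger than that of $C'$, so $\mu_R(C)^{1/d}\to r$.

\textbf{Case III.} If $a>b$, apply Case II to $(r,b,a)$ and pass to survival copulas.
\end{proof}

Reaching the value $1$ requires a different construction. It uses divided differences and binary vectors whose number of ones is a perfect square, an idea related to the dual polynomial for OR in \cite{Sp}. The additional difficulty here is that the negative part of the perturbation has to be dominated by an exchangeable measure.

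\begin{proposition}\label{pr:one}
Let $\varepsilon_d\in(0,1]$ and $\log(1/\varepsilon_d)=o(\sqrt d)$. For large $d$ there are copulas $C_d\in\CC_d$ with $\mu_T(C_d)\le\varepsilon_d$ and $\mu_T(\widehat C_d)\to1$.
\end{proposition}

\begin{proof}
Let $m=1+\lceil\log(1/\varepsilon_d)\rceil$. As $m=o(\sqrt d)$, we can choose integers $h=h(d)\to\infty$ with $(2mh^2)^2\le d/8$. Assume that $h\ge2$.

Split the coordinates into a first block of size $d_1=\lceil d/2\rceil$ and a second block of size $d_2=\lfloor d/2\rfloor$. For an integer $z$ with $z^2\le d/8$, put $n_1=z(z-1)/2$ and $n_2=z(z+1)/2$. Let $P_z$ be the uniform distribution on binary vectors with $n_1$ ones in the first block and $n_2$ ones in the second. Let $E_z$ be the uniform distribution on all binary vectors with $z^2$ ones. Then $P_0=E_0$. We claim that
\begin{equation}\label{eq:dom}
P_z\le K_0|z|\,E_z\qquad(z\ne0)
\end{equation}
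for an absolute constant $K_0$.

Indeed, $P_z$ is $E_z$ conditioned on an event of probability
\[
\binom{z^2}{n_1}\frac{(d_1)_{n_1}(d_2)_{n_2}}{(d)_{z^2}},
\]
where $(x)_n$ is the falling factorial. Write the fraction as a product, taking factors alternately from the two blocks for as long as possible. Each such pair contributes at least $\frac14$. The remaining $|z|$ factors are at least $\frac12(1-\frac{2i+1}{d-z^2})$ for $i=0,\dots,|z|-1$. So the fraction is at least $\frac67\,2^{-z^2}$. By Stirling's formula, $|z|\,2^{-z^2}\binom{z^2}{n_1}$ is bounded below by a positive constant. This proves \eqref{eq:dom}.

Next, define
\[
Q(z)=\prod_{j=1}^m\Big(1-\frac{z^2}{(2j-1)^2h^4}\Big),\qquad H(z)=z(z-1)(z+h)Q(z).
\]
Let $Z$ be the set of zeros of $Q$. All $2m+3$ zeros of $H$ are simple, and they are integers with $z^2\le d/8$. For each of them put $w_z=h/H'(z)$. By Lagrange interpolation,
\begin{equation}\label{eq:annih}
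\sum_{H(z)=0}w_z\,g(z)=0\qquad\text{for every polynomial $g$ of degree at most }2m+1 .
\end{equation}
Since $Q(0)=1$ and $0<Q\le1$ on $[-h,h]$, we have
\[
w_0=-1,\qquad w_1\ge\frac h{h+1},\qquad w_{-h}>0 .
\]
The polynomial $Q$ is a partial product of $\cos(\pi z/(2h^2))$. At a point $z\in Z$ the omitted factors lie in $(0,1)$, so $|Q'(z)|\ge\pi/(2h^2)$. Hence $w_z=O(h^3/|z|^3)$ on $Z$, and
\[
\sum_{z\in Z}|zw_z|=O(1/h).
\]

Consider the measures
\[
\beta'=E_0+K_0\sum_{z\in Z}|zw_z|\,E_z,\qquad\alpha'=\beta'+\sum_{H(z)=0}w_zP_z .
\]
By \eqref{eq:dom} we have $\alpha'\ge w_1P_1\ge0$. By \eqref{eq:annih} the two measures have the same mass, which is $1+O(1/h)$. Normalize them to probability measures $\beta$ and $\alpha$. Note that $\beta$ is exchangeable.

If a set $S$ has $i$ elements in the first block and $j$ in the second, then
\[
P_z(\xi_l=1\text{ for all }l\in S)=\frac{(n_1)_i(n_2)_j}{(d_1)_i(d_2)_j}.
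\]
This is a polynomial of degree $2|S|$ in $z$. By \eqref{eq:annih}, $\alpha$ and $\beta$ give the same probability to this event when $|S|\le m$. In particular, all their one-dimensional margins have the same parameter $p\in(0,1)$. For $|S|=m$ the common probability is at most $8^{-m}$, because $\beta$ is supported on vectors with at most $d/8$ ones. For larger sets both probabilities can only be smaller. Thus $[\alpha-\beta]\le8^{-m}$, and \eqref{eq:CaCb} gives
\[
\mu_T(C_\alpha)\le2\|C_\alpha-C_\beta\|\le2\cdot8^{-m}\le\varepsilon_d .
\]

On the other hand, $\alpha\ge(1-O(1/h))P_1$. Under $P_1$ the first block contains no ones and the second block contains a one. So under $C_\alpha$ the event $\{U_i>p\text{ for all }i\in S\}$ has probability $1-O(1/h)$ if $S$ is the first block. It has probability $O(1/h)$ if $S$ is a set of the same size containing the second block. Therefore $\mu_T(\widehat C_\alpha)\ge1-O(1/h)$, and we take $C_d=C_\alpha$.
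\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:main}, \ref{th:region} and~\ref{th:threshold}]
Combine Theorem~\ref{th:bounds} with Propositions~\ref{pr:lower}, \ref{pr:fill} and~\ref{pr:one}, respectively. For Theorem~\ref{th:region}, the two statements about limit points imply Hausdorff convergence because $\II^3$ is compact.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

Write $L=\log(1/\varepsilon)$. Our results describe what a bound $\mu_T(C)\le\varepsilon$, or an approximation $\|C-D\|\le\varepsilon$, guarantees about the survival copula. For $L=o(\sqrt d)$ it asymptotically guarantees nothing. If $L/\sqrt{d\log d}\to\infty$ and $L/d\to0$, then Theorem~\ref{th:main} and Lemma~\ref{le:XY}(a) give
\[
\omega_d(\varepsilon)=\exp\Big(-\Big(\frac2{\pi^2}+o(1)\Big)\frac{L^2}d\Big),
\]
and likewise for $\overline\omega_d$. For $\varepsilon=a^d$ with fixed $a\in(0,1)$, the inclusion--exclusion bound $2^d\varepsilon$ has the correct exponential rate if and only if $a\le a_*$. By Theorem~\ref{th:region}, an exponential gap between the two non-exchangeabilities forces a radial asymmetry at least as large as the greater of them, on the exponential scale. On that scale there is no other restriction on the radial asymmetry.

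We have not determined the polynomial factor in Theorem~\ref{th:main}. We also leave open whether $\omega_d(e^{-c\sqrt d})$ has a limit for fixed $c>0$.

\end{document}
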